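# Informative Identification Robust Inference for Risk Prices and Risk-Neutral Roots in Term Structure Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regression based affine term structure model, a single unspanned factor makes every identification robust confidence set for a risk price or a risk-neutral eigenvalue uninformative. We show how to recover the well identified parameters without knowing which ones they are. Assume Gaussian return errors that are independent of the factors. Reversing one sign in the Anderson–Rubin characteristic polynomial gives sets that cover, in finite samples, every ex-post risk price and real eigenvalue whose own standard error, evaluated at the true coefficients, is at most $s$. Their length is at most an explicit multiple of $s$. No condition is placed on the rank of the loadings, the gaps between eigenvalues or the persistence of the factors. With a known error covariance, the sets are optimal among conditionally valid procedures at every parameter value, up to factors that depend only on the dimensions and error probabilities. With spherical errors, the eigenvalues of the three-step estimator are also within a dimension dependent multiple of their own standard errors, even when the estimator itself is inconsistent.

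## 1 Introduction

Dynamic affine term structure models (DATSMs), following Vasicek (1977) and Duffie and Kan (1996), describe bond prices by $K$ factors with two feedback matrices. The historical one is $\Phi$ and the risk-neutral one is $\Psi$. Their difference $\Lambda_1=\Phi-\Psi$ governs the time variation of risk prices. The eigenvalues of $\Psi$, which we call the risk-neutral roots, determine how yield loadings vary with maturity (Joslin et al. (2011), Hamilton and Wu (2012)). Adrian et al. (2013) estimate $\Lambda_1$ by three regressions, and Goliński and Spencer (2021) build the whole model from the roots of a regression estimator.

These regressions need a loading matrix $\beta$ of full rank, which unspanned factors (Joslin et al. (2014)) rule out. Adrian et al. (2013) therefore assume that the unspanned factors are known. Kleibergen and Kong (2023) avoid that assumption by extending the subset Anderson–Rubin test of Guggenberger et al. (2012). In their model with the first, third and fifth principal components, however, all confidence sets are unbounded, including the one for the level factor. More powerful subvector tests, such as those of Londschien and Bühlmann (2024) or Hoekstra and Windmeijer (2026), cannot remove the problem. As in Gleser and Hwang (1987) and Dufour (1997), no uniformly valid test has power when $\beta$ has reduced rank.

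We ask what can still be learned without knowing which factors are weak. To each parameter we attach its own standard error: the one Wald inference would report if it were evaluated at the true coefficients. We then require coverage for the parameters whose standard error is at most $s$, for all $s$ at once. For Gaussian errors independent of the factors we obtain three results.

1. One determinant equation gives exact confidence sets of length at most $2\pi qs$ for an ex-post risk price and $2\pi Kqs$ for all real roots together. Here $q^2$ is a largest-root critical value. Each real root is within $Kq$ of its own standard errors from one of $K$ explicit estimates (Proposition 4.1, Corollary 4.1).
2. With a known error covariance, no conditionally valid procedure does better at any parameter value, apart from factors depending on the dimensions and error probabilities (Proposition 4.2). A prior bound on $\Psi$ is not a substitute. With stationary factors, $m$ of them unspanned, it locates a root only at rate $T^{-1/(2m+2)}$ (Proposition 3.1).
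3. With spherical errors, the roots of the three-step estimator can be matched one to one with the true roots, each within a polynomial factor of its own standard error. The result extends to Jordan blocks and to the spanned roots of a reduced rank model (Proposition 5.1).

Phillips (1989) and Choi and Phillips (1992) show that identified coefficients remain consistently estimable when others are exactly unidentified. Their results are not uniform in the loadings. Stock and Yogo (2005) index validity by the strength of the whole first stage, which is zero as soon as one factor is unspanned. For eigenvalues, the closest work is in numerical analysis. Wilkinson (1979) observed that eigenvalues of singular pencils usually survive perturbation, although they are discontinuous. De Terán et al. (2008) and Lotz and Noferini (2020) explain this to first order, for a fixed singular pencil and vanishing noise. Our bounds hold at every noise level and also for nearly singular pencils, which is the case of weak factors. We use the rational Bernstein inequality (see Borwein and Erdélyi (1996)), and our length bound is a relative of the lemma of Spijker (1991). Section 5 uses the small-ball argument of Sankar et al. (2006).

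Section 2 sets up the model. Section 3 shows why the usual robust sets fail. Section 4 gives the new sets and their optimality. Section 5 treats the three-step estimator, and Section 6 concludes. Proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $A^+=(A'A)^{-1}A'$. Square roots of positive definite matrices are symmetric. The letter $C$ without a subscript denotes numerical constants.

## 2 The model and the parameters of interest

In Adrian et al. (2013) the factors and the $N$ excess returns satisfy
$$X_t=\mu+\Phi X_{t-1}+v_t,\qquad R_t=a_0+\beta(\Lambda_1X_{t-1}+v_t)+e_t .$$
Eliminating $v_t$ gives the only equation that we use. Like these authors, we do not impose the no-arbitrage restrictions across maturities.

**Assumption 2.1.** *For $t=1,\dots,T$,*
$$R_t=a+\beta(X_t-\Psi X_{t-1})+e_t,$$
*where the $e_t$ are i.i.d. $N(0,\Sigma_e)$ with $\Sigma_e>0$, independently of $X_0,\dots,X_T$. The regressors $(1,X_{t-1}',X_t')$ have full column rank, $N\ge K$ and $T\ge N+2K+1$.*

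The matrices $\beta$ and $\Psi$ are arbitrary. The factors may be integrated, explosive or nonlinear. Probabilities are conditional on the factors, except in Section 3.

Put $Z_t=(-X_{t-1}',X_t')'$ and $M=(\beta\Psi,\ \beta)$. Regressing $R_t$ on a constant and $Z_t$ gives $\hat M=(\hat A,\hat\beta)$ and the residual covariance estimator $\hat\Sigma$. With $V=(\sum_t\bar Z_t\bar Z_t')^{-1}$, where bars denote demeaning,
$$\operatorname{vec}(\hat M-M)\sim N(0,V\otimes\Sigma_e).$$
The Kronecker structure is thus exact here. We write $\Omega(\Psi)=(I,\,-\Psi')V(I,\,-\Psi')'$, and $\Omega$ for its value at the true $\Psi$. Let $q$ be such that the event
$$\mathcal A=\{\|\hat\Sigma^{-1/2}(\hat M-M)V^{-1/2}\|\le q\}$$
has probability $1-\alpha$, where $\alpha\le 1/2$. Then $q^2$ is a quantile of Roy's largest root and depends only on $(N,K,T,\alpha)$. When $\Sigma_e$ is known we set $\hat\Sigma=\Sigma_e$, and then $1\le q\le\sqrt N+\sqrt{2K}+\sqrt{2\log(1/\alpha)}$.

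Both kinds of parameter are described by a $2K\times K$ matrix $W(\theta)=W_0+\theta W_1$. We call $\theta$ a *true value* if $\det[(\Psi,\ I)W(\theta)]=0$, and we put $d=\operatorname{rank}W_1$.

**(P) Risk prices.** For nonzero $g,h\in\mathbb R^K$, let $g_\perp$ be a basis of the orthogonal complement of $g$, and take
$$W(\theta)=\begin{pmatrix}h&0\\-\theta g/g'g&g_\perp\end{pmatrix}.$$
The only true value is $g'\Psi h$, and $d=1$. A confidence set for it is, after a known shift and a change of sign, one for the ex-post risk price $g'(\hat\Phi-\Psi)h$ in the sense of Shanken (1992). For $g'\Lambda_1h$ it can be combined by Bonferroni's inequality with any confidence interval for $g'\Phi h$.

**(R) Roots.** Take $W(\theta)=(I,\,-\theta I)'$. The true values are the eigenvalues of $\Psi$, and $d=K$.

We often write $W$ for $W(\theta)$. The *standard error* of $\theta$ is
$$\operatorname{se}(\theta)=\inf\left\{\frac{(y'\hat\Sigma y)^{1/2}(x'W'VWx)^{1/2}}{|y'MW_1x|}:\ MWx=0,\ y'MW=0,\ y'MW_1x\ne0\right\},\tag{1}$$
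with $\inf\emptyset=\infty$. For complex roots, transposes become conjugate transposes.

If $\beta$ has full rank, (1) is the delta method standard error of the efficient estimator, evaluated at the true $(\beta,\Psi)$. In case (P) its square is $g'(\beta'\hat\Sigma^{-1}\beta)^{-1}g\cdot h'\Omega h$. For a simple real root the same formula applies, with left and right eigenvectors $g$ and $h$ normalized by $g'h=1$.

Definition (1) also applies under reduced rank. We refer to the following case as the *unspanned model*.

**Assumption 2.2.** *The factors are stationary and ergodic, and $Z_t$ has a finite nonsingular covariance. The loadings are $\beta=(\beta_1,\ 0)$, where $\beta_1$ has full column rank $K-m$ and $1\le m<K$. In the corresponding partition, $\Psi_{12}=0$.*

In this model every entry in the first $K-m$ rows of $\Psi$ has standard error $O_p(T^{-1/2})$. So does every simple real eigenvalue of $\Psi_{11}$: with its eigenvectors $c_1$ and $x_1$, take $y'\beta_1=c_1'$ and $x=(x_1',0)'$ in (1). Assumption 2.2 is imposed only where stated.

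## 3 Identification robust sets with unspanned factors

The subset Anderson–Rubin statistic for $\theta$ is
$$\operatorname{AR}(\theta)=\min_{x\neq0}\frac{x'W'\hat M'\hat\Sigma^{-1}\hat MWx}{x'W'VWx}.$$
On $\mathcal A$, every true value satisfies $\operatorname{AR}(\theta)\le q^2$. If $\beta$ has reduced rank, $MW(\theta)$ has a null vector for every $\theta$, so every $\theta$ satisfies this inequality. The failure is shared by all procedures with unrestricted coverage, and bounding $\Psi$ helps little.

**Proposition 3.1.** *Let Assumption 2.1 hold.*

*(a) In case (P) or (R), fix any real $\theta$. Suppose a confidence set contains $\theta$ with probability at least $1-\alpha$ whenever $\beta$ has full rank and $\theta$ is a true value. Then it contains $\theta$ with probability at least $1-\alpha$ whenever $\operatorname{rank}\beta<K$.*

*(b) Let Assumption 2.2 also hold, let $\|\Psi\|<B$, and let $\theta$ be a simple real eigenvalue of $\Psi_{11}$. For every $\varepsilon>0$ there is $c>0$ with the following property for large $T$. Any confidence set for $\Psi$ with coverage $1-\alpha$ over $\|\Psi\|\le B$ contains, with probability at least $1-\alpha-\varepsilon$, a matrix that has no eigenvalue within $cT^{-1/(2m+2)}$ of $\theta$. There is a valid set all of whose members have an eigenvalue within $O_p(T^{-1/(2m+2)})$ of $\theta$.*

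*Proof.* See Appendix.

With two unspanned factors the rate in (b) is $T^{-1/6}$, although the standard error is of order $T^{-1/2}$.

## 4 Informative identification robust confidence sets

The endpoints of $\{\theta:\operatorname{AR}(\theta)\le q^2\}$ solve $\det[W'(\hat M'\hat\Sigma^{-1}\hat M-q^2V)W]=0$. We reverse the sign of the critical value and put
$$\hat G=\hat M'\hat\Sigma^{-1}\hat M+q^2V .$$
The polynomial $\det[W(\theta)'\hat GW(\theta)]$ has degree $2d$ and is positive on the real line. Denote its zeros by
$$\hat\theta_j\pm i\,r_j,\qquad r_j>0,\quad j=1,\dots,d.\tag{2}$$
The real parts are our estimates. The imaginary parts measure their imprecision.

For a positive definite $G$, let $D_G(\theta)\ge0$ be the square root of the largest solution $\nu$ of
$$\det\big[\nu\,W'GW-W_1'\{G-GW(W'GW)^{-1}W'G\}W_1\big]=0.\tag{3}$$
Our confidence sets are
$$\operatorname{CS}(s)=\{\theta\in\mathbb R:\ \operatorname{AR}(\theta)\le q^2,\ \ 2qD_{\hat G}(\theta)\ge 1/s\},\qquad 0<s\le\infty .$$
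They increase with $s$, and $\operatorname{CS}(\infty)$ is an Anderson–Rubin set.

**Proposition 4.1.** *Let Assumption 2.1 hold, and consider cases (P) and (R).*

*(a) On $\mathcal A$, which has probability $1-\alpha$, every real true value satisfies*
$$\frac1{\operatorname{se}(\theta)}\ \le\ 2qD_{\hat G}(\theta)\ \le\ 2q\sum_{j=1}^d\frac{r_j}{(\theta-\hat\theta_j)^2+r_j^2}.\tag{4}$$
*Hence $\operatorname{CS}(s)$ contains every real true value with $\operatorname{se}(\theta)\le s$. This holds simultaneously for all $s$, all roots and all $g,h$.*

*(b) In every sample and for every $s<\infty$, $\operatorname{CS}(s)$ lies in a union of at most $d$ intervals of total length at most $2\pi dqs$.*

*(c) In case (R), define the set by the same inequalities over $\theta\in\mathbb C$. On $\mathcal A$ it contains every root with $\operatorname{se}(\theta)\le s$. In every sample its area is at most $4\pi Kq^2s^2$.*

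*Proof.* See Appendix.

Inequality (4) bounds the precision of any parameter located at $\theta$ by a sum of $d$ Cauchy kernels. Each kernel has mass $\pi$, whatever the data. A weak factor can spread its own kernel over the line, but the total mass available to precise parameters stays fixed.

**Corollary 4.1.** *Under Assumption 2.1, the following hold on $\mathcal A$.*

*(a) For each real true value with finite standard error there is a $j$ with*
$$|\hat\theta_j-\theta|\le dq\operatorname{se}(\theta),\qquad r_j\le2dq\operatorname{se}(\theta).$$

*(b) Partition $\hat G$ into $K\times K$ blocks and let $\tilde\Psi=\hat G_{22}^{-1}\hat G_{21}$. Then*
$$\|\hat\Sigma^{-1/2}\beta(\tilde\Psi-\Psi)\Omega^{-1/2}\|\le q .$$

*Proof.* See Appendix.

The matrix $\tilde\Psi$ is a ridge estimator of the type that arises in robust least squares (El Ghaoui and Lebret (1997)). Part (b) says that it satisfies the Wald inequality formed with the true loadings, with critical value $q$, for every $\beta$. Normality is used only to compute $q$. Proposition 4.1 and Corollary 4.1 hold on $\mathcal A$ for any error distribution.

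### 4.1 Illustration

Take $N=K=2$, $V=I$, $\hat\Sigma=I$, $\beta=\operatorname{diag}(b,0)$, a diagonal $\Psi$ with first entry $\theta_0$, and $\hat M=M$. The Anderson–Rubin set for the roots is the whole line. Our polynomial is
$$\{b^2(\theta-\theta_0)^2+q^2(1+\theta^2)\}\;q^2(1+\theta^2).$$
The unspanned factor gives $\hat\theta_2=0$ and $r_2=1$. For large $b$, the spanned factor gives $\hat\theta_1\approx\theta_0$ and $r_1\approx q\operatorname{se}(\theta_0)$.

For $r_1\le 2qs<1$, the set $\operatorname{CS}(s)$ is the interval $\hat\theta_1\pm\{r_1(2qs-r_1)\}^{1/2}$. At $s=k\operatorname{se}(\theta_0)$ its half-width is about $q\operatorname{se}(\theta_0)\sqrt{2k-1}$, so a cautious choice of $s$ costs only a square root. Because coverage is simultaneous, the whole family of sets can also be reported.

### 4.2 Optimality

Let $\Sigma_e$ be known. Write $\eta(\theta)^2$ for $\operatorname{AR}(\theta)$ with $M$ in place of $\hat M$. Write $D_0(\theta)$ for $D_G(\theta)$ at $G=M'\Sigma_e^{-1}M+V$. Call a confidence set *valid at $s$* if, at all parameter values, it covers each real true value having $\operatorname{se}(\theta)\le s$ with conditional probability at least $1-\alpha$.

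**Proposition 4.2.** *Let Assumption 2.1 hold with known $\Sigma_e$. Fix any parameter value, any real $\theta$ and any $s$, in case (P) or (R).*

*(a) If $\eta(\theta)>2q$ or $sD_0(\theta)<1/(6q^2)$, then $\operatorname{CS}(s)$ excludes $\theta$ with probability at least $1-\alpha$.*

*(b) Let $0<\varepsilon\le1$. If $\eta(\theta)\le\varepsilon$ and $sD_0(\theta)\ge27/\varepsilon^2$, then every set that is valid at $s$ contains $\theta$ with probability at least $1-\alpha-\varepsilon$.*

*Proof.* See Appendix.

Up to these constants, a value can be rejected by some valid procedure exactly when $\eta(\theta)$ is large or $sD_0(\theta)$ is small, and $\operatorname{CS}(s)$ then rejects it. With an unspanned factor, $\eta$ vanishes identically. The statistic in (3) is then the only source of power.

## 5 The roots of the three-step estimator

The estimator of Adrian et al. (2013) gives $\hat\Psi=\hat\Phi-\hat\Lambda_1=\hat\beta^+\hat A$. It is inconsistent with weak factors (Kleibergen and Kong (2023)). Its roots are nevertheless accurate, one by one.

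Take any block diagonalization $\Psi=\sum_kU_kJ_kC_k$ over $\mathbb C$, so that $C_kU_l=\delta_{kl}I$ and $\sum_kU_kC_k=I$. Call block $k$ *spanned* if $C_k=Y_k\beta$ for some matrix $Y_k$.

**Proposition 5.1.** *Let Assumption 2.1 hold with $\Sigma_e=\sigma^2I$. Put $\tau=CN^{3/2}K^{15}\alpha^{-7/2}$ for a sufficiently large numerical $C$. For each spanned block, choose an open disc with centre $w_k$ and radius $\rho_k$, depending only on the parameters and factors. Suppose that it contains the eigenvalues of $J_k$ and that outside it*
$$\sigma\|\Omega^{1/2}U_k(z-J_k)^{-1}Y_k\|\le1/\tau .$$
*Then, with probability at least $1-\alpha$, each spanned block can be assigned $\dim J_k$ eigenvalues of $\hat\Psi$ lying within $2\rho_k$ of $w_k$, with no eigenvalue used more often than its multiplicity.*

*In particular, suppose that $\beta$ has full rank and $\Psi$ has distinct eigenvalues $z_1,\dots,z_K$. With probability at least $1-\alpha$, the eigenvalues of $\hat\Psi$ can be labelled so that*
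$$|\hat z_k-z_k|\le2\tau\operatorname{se}(z_k)\quad\text{for all }k,$$
*where (1) is evaluated with $\sigma^2I$ in place of $\hat\Sigma$.*

*Proof.* See Appendix.

The bound for one root is unaffected by the other roots, however close or poorly identified they are, except through its own standard error. We have not optimized $\tau$. For reporting intervals, the explicit constants of Section 4 should be used.

## 6 Conclusion

Unspanned factors rule out informative confidence sets with unrestricted coverage. They do not rule out informative inference on the parameters that are themselves well identified. With Gaussian errors independent of the factors, one determinant equation gives finite sample sets for all such ex-post risk prices and risk-neutral roots. The sets use a simultaneous critical value of order $\sqrt N$. We do not know the smallest multiplier that suffices for a single root.

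## A Appendix: Proofs

### A.1 Intermediate results

Maximizing first over $\ell$ and then over $x$ shows that (3) is equivalent to
$$D_G(\theta)=\max\left\{\frac{|\ell'W_1x|}{(\ell'G^{-1}\ell)^{1/2}(x'W'GWx)^{1/2}}:\ \ell'W=0,\ \ell\ne0,\ x\neq0\right\}.\tag{A.1}$$
Consequently,
$$aG_1\le G_2\le bG_1\quad\text{implies}\quad D_{G_2}\le\sqrt{b/a}\;D_{G_1}.\tag{A.2}$$

We *standardize* by replacing $M$, $\hat M$ and $W$ with $\hat\Sigma^{-1/2}MV^{-1/2}$, $\hat\Sigma^{-1/2}\hat MV^{-1/2}$ and $V^{1/2}W$. This leaves $\operatorname{AR}$, $\operatorname{se}$, $D_{\hat G}$ and (2) unchanged, and makes $\hat\Sigma$ and $V$ identity matrices.

If $\|M_1-M_2\|\le t$, each of the matrices $M_i'M_i+t^2I$ is at most three times the other. By (A.2),
$$D_{M_1'M_1+t^2I}\le3\,D_{M_2'M_2+t^2I}.\tag{A.3}$$

The first lemma is the classical rational Bernstein inequality. We include a proof for completeness.

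**Lemma A.1.** *Let $f(\theta)=p(\theta)/\prod_{j=1}^d\{(\theta-\hat\theta_j)^2+r_j^2\}$, with $p$ a real polynomial and $|f|\le1$ on $\mathbb R$. Then $|f'(\theta)|\le2\sum_jr_j/\{(\theta-\hat\theta_j)^2+r_j^2\}$.*

*Proof.* Boundedness gives $\deg p\le2d$. By scaling we may assume $\sup|f|<1$. Put $\omega(\theta)=2\sum_j\arctan\{(\theta-\hat\theta_j)/r_j\}$, so that the claim is $|f'|\le\omega'$. For every $\varphi$, the function $f_1=\cos(\omega+\varphi)$ is a polynomial of degree at most $2d$ over the same denominator. On the circle $\mathbb R\cup\{\infty\}$ it runs monotonically between $-1$ and $1$ along each of $2d$ arcs, and each arc contains a zero of $f-f_1$ in its interior.

Suppose that $f'(\theta_0)>\omega'(\theta_0)$. Choose $\varphi$ so that $f_1(\theta_0)=f(\theta_0)$ and $f_1$ is increasing there. Then $f-f_1$ is positive at the start of that arc, crosses zero upwards at $\theta_0$, and is negative at the end. This arc contains three zeros. There are thus at least $2d+1$ finite zeros, so $f=f_1$, which is impossible. The same argument applies to $-f$. ∎

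**Lemma A.2.** *In standardized coordinates, let $\operatorname{rank}M\le K$ and $\eta(\theta)\le\varepsilon\le1$. There is a matrix $M^*$, generated by some $(\beta^*,\Psi^*)$ with $\beta^*$ of full rank, such that $\|M^*-M\|_F\le5\varepsilon/2$, $\theta$ is a true value for $\Psi^*$, and its standard error is at most $27/\{\varepsilon^2D_0(\theta)\}$.*

*Proof.* We work inside a $K$-dimensional subspace of $\mathbb R^N$ containing the columns of $M$, so we may take $N=K$. In both cases $D_0>0$, because the range of $W_1$ is not contained in that of $W$.

Choose a unit vector $v_0=Wx_0$ with $\|Mv_0\|\le\varepsilon$, and put $M_1=M-Mv_0v_0'$. The square matrix $M_1W$ is singular, so there is a unit $y_0$ with $y_0'M_1W=0$. Let $G=M_1'M_1+\varepsilon^2I$. By (A.2) and (A.3), $D_G\ge\varepsilon D_0/3$. By (A.1) there are $v=Wx$ and $\ell$ with
$$v'Gv=\varepsilon^2,\qquad\ell'G^{-1}\ell=1,\qquad\ell'W=0,\qquad|\ell'W_1x|\ge\varepsilon^2D_0/3 .$$
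Thus $\|v\|\le1$ and $\|M_1v\|\le\varepsilon$. Put $y=M_1G^{-1}\ell$ and $u=\ell-M_1'y=\varepsilon^2G^{-1}\ell$. Then $\|y\|^2+\|u\|^2/\varepsilon^2=1$.

For signs $\delta_1,\delta_2$, define
$$\tilde x=x+2\delta_1x_0,\qquad\tilde v=W\tilde x,\qquad\tilde y=y+2\delta_2y_0,\qquad\tilde\ell=\ell+2\delta_2M_1'y_0 .$$
The norms of $\tilde v$ and $\tilde y$ lie in $[1,3]$. Moreover $M_1\tilde v=M_1v$, $\tilde\ell-M_1'\tilde y=u$ and $\tilde\ell'W=0$. The average of $\tilde\ell'W_1\tilde x$ over the four sign choices is $\ell'W_1x$. Fix signs for which $|\tilde\ell'W_1\tilde x|\ge\varepsilon^2D_0/3$, and set
$$M_2=M_1+\frac{\tilde yu'}{\|\tilde y\|^2}-\Big(I-\frac{\tilde y\tilde y'}{\|\tilde y\|^2}\Big)\frac{M_1\tilde v\tilde v'}{\|\tilde v\|^2}.$$
Since $u'\tilde v=-\tilde y'M_1\tilde v$, we have
$$M_2\tilde v=0,\qquad\tilde y'M_2=\tilde\ell'.\tag{A.4}$$
The two added terms are orthogonal, so $\|M_2-M\|_F\le(1+\sqrt2)\varepsilon$. By (1), any matrix satisfying (A.4) has the required standard error.

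It remains to obtain full rank loadings. Return to the original coordinates and split $\tilde v=(v_A',v_B')'$ and $\tilde\ell=(\ell_A',\ell_B')'$. In both cases, $\tilde\ell'W_1\tilde x\ne0$ forces $v_A\ne0$ and $\ell_B\ne0$. Since $\tilde\ell'\tilde v=0$, some $\Psi_3$ solves $\Psi_3v_A=-v_B$ and $\ell_B'\Psi_3=\ell_A'$. Some invertible $\beta_3$ solves $\tilde y'\beta_3=\ell_B'$. Then $M_3=\beta_3(\Psi_3,\ I)$ satisfies (A.4), and so does $M^*=(1-t)M_2+tM_3$. Its second block is invertible for all but finitely many $t$. Take $t>0$ small. Finally, $M^*W\tilde x=0$ shows that $\theta$ is a true value. ∎

### A.2 Proof of Proposition 3.1

(a) Apply Lemma A.2 with identity matrices in place of $V$ and $\hat\Sigma$. Reduced rank gives $\eta(\theta)=0$. Letting $\varepsilon\to0$ gives nonrandom full rank parameters, with $\theta$ a true value, whose matrices $M^*$ converge to $M$. Keep the intercept, $\Sigma_e$ and the law of the factors fixed. The laws of the data then converge in total variation, and the coverage probability passes to the limit.

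(b) Let $c_1'$ and $x_1$ be left and right eigenvectors of $\Psi_{11}$ for $\theta$, with $c_1'x_1=1$. Let $\iota_1,\dots,\iota_m$ be the unit vectors of $\mathbb R^m$, and let $L\iota_j=\iota_{j+1}$, $L\iota_m=0$. Consider
$$\Psi^*=\begin{pmatrix}\Psi_{11}&\gamma x_1\iota_m'\\ \kappa\iota_1c_1'&\theta I+\kappa L\end{pmatrix}.$$
For fixed small $\kappa>0$ and all small $\gamma>0$, we have $\|\Psi^*\|<B$. The matrix $\Psi^*-\theta I$ permutes the vectors $(x_1;0),(0;\iota_1),\dots,(0;\iota_m)$ cyclically, with weights whose product is $\gamma\kappa^m$. Hence $m+1$ eigenvalues of $\Psi^*$ lie at distance $(\gamma\kappa^m)^{1/(m+1)}$ from $\theta$. The others are the remaining eigenvalues of $\Psi_{11}$.

Since $\beta(\Psi^*-\Psi)=O(\gamma)$, the Kullback–Leibler divergence between the two data laws is $O(T\gamma^2)$. Taking $\gamma$ to be a small multiple of $T^{-1/2}$ and applying Pinsker's inequality proves the lower bound.

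For the upper bound, take all $\Psi^*$ with $\|\Psi^*\|\le B$ and $\|\hat\Sigma^{-1/2}(\hat A-\hat\beta\Psi^*)\Omega(\Psi^*)^{-1/2}\|\le q$. This set contains $\Psi$ on $\mathcal A$. Uniformly over its members, $\beta(\Psi^*-\Psi)=O_p(T^{-1/2})$, so the first $K-m$ rows of $\Psi^*$ are $(\Psi_{11},0)+O_p(T^{-1/2})$. Therefore $(c_1',0)(\Psi^*-\theta I)$, and with it $\det(\Psi^*-\theta I)$, is $O_p(T^{-1/2})$. Also, $K-m-1$ eigenvalues of $\Psi^*$ converge uniformly to the other eigenvalues of $\Psi_{11}$. The distances from $\theta$ to the remaining $m+1$ eigenvalues thus have a product of order $O_p(T^{-1/2})$. ∎

### A.3 Proofs of Proposition 4.1 and Corollary 4.1

Standardize, so that $E=\hat M-M$ satisfies $\|E\|\le q$ on $\mathcal A$. A true value has $MWx=0$ for some $x\ne0$, and so $\operatorname{AR}(\theta)\le q^2$.

*First inequality in (4).* Take $x,y$ as in (1), and put $v=Wx$ and $\ell=M'y$. Then $\ell'W=0$ and
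$$v'\hat Gv=\|Ev\|^2+q^2\|v\|^2\le2q^2\|v\|^2 .$$
For every vector $u$,
$$|\ell'u|\le\|y\|(\|\hat Mu\|+q\|u\|)\le\sqrt2\,\|y\|(u'\hat Gu)^{1/2},$$
so $\ell'\hat G^{-1}\ell\le2\|y\|^2$. By (A.1), $|y'MW_1x|\le2qD_{\hat G}(\theta)\|y\|\|v\|$.

*Second inequality in (4).* This holds in every sample and at every real $\theta$. Let
$$P(\theta)=\hat G^{1/2}W(W'\hat GW)^{-1}W'\hat G^{1/2}.$$
This is an orthogonal projection whose entries are polynomials divided by $\det(W'\hat GW)$. Fix $\theta_0$, and take maximizers in (A.1) scaled so that $\bar\ell=\hat G^{-1/2}\ell$ and $\bar v=\hat G^{1/2}W(\theta_0)x$ are unit vectors. Since $2P(\theta)-I$ is an orthogonal matrix, Lemma A.1 applies to
$$f(\theta)=\bar\ell'\{2P(\theta)-I\}\bar v .$$
Differentiating $P\hat G^{1/2}W=\hat G^{1/2}W$ gives $\dot P\hat G^{1/2}W=(I-P)\hat G^{1/2}W_1$. As $\bar\ell'P(\theta_0)=0$, we obtain $|f'(\theta_0)|=2|\ell'W_1x|=2D_{\hat G}(\theta_0)$. Lemma A.1 now proves the inequality, and with it part (a).

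*Part (b).* The set $\operatorname{CS}(s)$ lies in the set where the sum of kernels in (4) is at least $1/(2qs)$. That set is bounded and is defined by a polynomial inequality of degree $2d$, so it has at most $d$ components. The sum integrates to $\pi d$, and Markov's inequality bounds the length by $2\pi dqs$.

*Part (c).* The proof of the first inequality in (4) holds for complex $\theta$ with conjugate transposes. Let $\psi(\theta)=\log\det(W^*\hat GW)$. Differentiation shows that $\partial\bar\partial\psi$ is the sum of all solutions $\nu$ of (3). Hence $D_{\hat G}^2\le\Delta\psi/4$. The determinant is a polynomial in $\theta,\bar\theta$ whose leading term is a positive multiple of $|\theta|^{2K}$. The divergence theorem gives $\int_{\mathbb C}\Delta\psi=4\pi K$. Thus $\int_{\mathbb C}D_{\hat G}^2\le\pi K$, and Markov's inequality gives the area bound.

*Corollary 4.1(a).* By (4), some kernel is at least $1/(2\lambda)$, where $\lambda=dq\operatorname{se}(\theta)$. This is equivalent to $(\theta-\hat\theta_j)^2+(r_j-\lambda)^2\le\lambda^2$.

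*Corollary 4.1(b).* Take $y$ with $g=\beta'y\ne0$ and any $h\ne0$, and consider case (P). The choice $Wx=(h;-\Psi h)$ in (1) gives $\operatorname{se}(g'\Psi h)^2\le y'\hat\Sigma y\cdot h'\Omega h$. By the Schur complement formula, $\det(W'\hat GW)$ is a constant multiple of
$$\min\{(h;-u)'\hat G(h;-u):\ g'u=\theta\}.$$
This is smallest at $\theta=g'\tilde\Psi h$, so $\hat\theta_1=g'\tilde\Psi h$. Part (a) with $d=1$ gives
$$|y'\beta(\tilde\Psi-\Psi)h|\le q\,(y'\hat\Sigma y\cdot h'\Omega h)^{1/2}.$$
The inequality is trivial if $\beta'y=0$. Maximizing over $y$ and $h$ completes the proof. ∎

### A.4 Proof of Proposition 4.2

(a) On $\mathcal A$ we have $\operatorname{AR}(\theta)^{1/2}\ge\eta(\theta)-q$. By (A.3), (A.2) and $q\ge1$, we also have $D_{\hat G}\le3qD_0$. Each of the two hypotheses therefore violates one of the inequalities that define $\operatorname{CS}(s)$.

(b) Take $M^*$ from Lemma A.2. Choose its intercept so that the conditional mean of the average return is unchanged. The two conditional laws of the returns are then Gaussian with the same covariance, at Mahalanobis distance at most $5\varepsilon/2$. Their total variation distance is at most $5\varepsilon/(2\sqrt{2\pi})<\varepsilon$. Under $M^*$, $\theta$ is a true value with standard error at most $s$, so it is covered with probability at least $1-\alpha$. ∎

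### A.5 Proof of Proposition 5.1

Scale the returns so that $\sigma=1$. Then $\hat A-\hat\beta\Psi=\Xi\Omega^{1/2}$, where $\Xi$ is an $N\times K$ standard normal matrix. Define
$$\Pi(z)=\beta(\Psi-z)(\hat\Psi-z)^{-1}\hat\beta^+ .$$

**Step 1: a bound at each point.** We show that for every fixed $z\in\mathbb C$,
$$E\|\Pi(z)\|^{1/3}\le CN^{1/3}K^{7/6}.\tag{A.5}$$

Let $W=(I,\,-zI)'$ and $\Omega_z=W^*VW$. Let $Q$ be a uniformly rotated orthonormal basis of the columns of $\hat\beta$. Let $Q_0$ be a fixed $N\times K$ orthonormal matrix whose range contains that of $\beta$. Since $Q'\hat MW=Q'\hat\beta(\hat\Psi-z)$,
$$\Pi(z)=Q_0(Q'Q_0)^{-1}\,Q'MW\,(Q'\hat MW)^{-1}Q'.$$
We have $\|(Q'Q_0)^{-1}\|=\|\hat\beta(Q_0'\hat\beta)^{-1}\|$. It follows that $\|\Pi(z)\|\le F_1F_2$, where
$$F_1=1+\|(\hat\beta-\beta)V_{22}^{-1/2}\|\,\|A_1^{-1}\|,\qquad A_1=Q_0'\hat\beta V_{22}^{-1/2},$$
$$F_2=1+\|(\hat M-M)W\Omega_z^{-1/2}\|\,\|A_2^{-1}\|,\qquad A_2=Q'\hat MW\Omega_z^{-1/2}.$$
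Each of the two noise matrices has a norm with fourth moment at most $3(NK)^2$.

Let $\delta_i$ be the distance from row $i$ of $A_1$, or of $A_2$, to the span of the other rows. We claim that $P(\delta_i\le t)\le Ct$. For $A_1$ this follows by conditioning on the other rows, since the rows are independent normal vectors with identity covariance.

For $A_2$, write $\hat\beta=QS$. The Jacobian of this factorization is proportional to $|\det S|^{N-K}$. Given $Q$, the density of $Q'\hat M$ is therefore proportional to $|\det Q'\hat\beta|^{N-K}$ times a Gaussian density with independent rows of covariance $V$. Condition also on all rows but the $i$th. That row, standardized by $V^{-1/2}$, is a vector $\xi$ whose density is proportional to $|u'\xi|^n$ times a normal density with identity covariance. Here $u$ is a unit vector and $n=N-K$.

The component $u'\xi$ is independent of the others, which are normal. Its density is $p(t)\propto|t|^ne^{-(t-\lambda)^2/2}$, and we may take $\lambda\ge0$. The maximum of $p$ is at some $t_*\ge\sqrt n$, and $(\log p)''\ge-2$ to the right of $t_*$. Integrating over that half-line gives $p\le2/\sqrt\pi$. Hence $w'\xi$ has density at most $C$ for every real unit vector $w$.

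Now $\delta_i\ge|w'\xi|$ for a complex unit vector $w$ determined by the other rows. Its real or imaginary part has norm at least $1/\sqrt2$, which proves the claim.

Since $\|A_j^{-1}\|_F^2=\sum_i\delta_i^{-2}$, we get $E\|A_j^{-1}\|^{4/5}\le CK$. Hölder's inequality gives $EF_j^{2/3}\le C(NK)^{1/3}K^{5/6}$, and the Cauchy–Schwarz inequality gives (A.5).

**Step 2: a bound on circles.** For each spanned block choose $\rho_k'\in[\rho_k,2\rho_k]$ so that the circle $|z-w_k|=\rho_k'$ stays at distance at least $\rho_k/(4K)$ from all eigenvalues of $\hat\Psi$. This is possible because the excluded radii have measure at most $\rho_k/2$.

Away from these eigenvalues, $\|\Pi\|^{1/3}$ is subharmonic. Its value anywhere on the circle is therefore at most $144K^2$ times its average over the disc $|z-w_k|\le3\rho_k$. That disc is nonrandom, so (A.5) bounds the expected average. Sum over the at most $K$ blocks and apply Markov's inequality, once to this sum and once to $\|\Xi\|_F^2$. With probability at least $1-\alpha$, on all the circles,
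$$\|\Pi(z)\Xi\|\le CN^{3/2}K^{13}\alpha^{-7/2}\le\tau/(2K^2).\tag{A.6}$$

**Step 3: counting roots.** Assume (A.6). Let $\mathcal I$ be any set of spanned blocks, and collect their matrices in $U_{\mathcal I}$, $C_{\mathcal I}$ and $J_{\mathcal I}$. Let $O$ be the union of the discs $|z-w_k|<\rho_k'$ over $k\in\mathcal I$. Since $\hat\Psi-\Psi=\hat\beta^+\Xi\Omega^{1/2}$ and $C_k=Y_k\beta$, the resolvent identity gives
$$C_k(z-\hat\Psi)^{-1}U_l=(z-J_k)^{-1}\{\delta_{kl}I+Y_k\Pi(z)\Xi\Omega^{1/2}U_l(z-J_l)^{-1}\}.$$
Therefore
$$H(z):=\det(z-J_{\mathcal I})\det\{C_{\mathcal I}(z-\hat\Psi)^{-1}U_{\mathcal I}\}=\det\Big\{I_N+\Pi(z)\Xi\sum_{k\in\mathcal I}\Omega^{1/2}U_k(z-J_k)^{-1}Y_k\Big\}.$$
On the boundary of $O$, the matrix added to $I_N$ has rank at most $K$ and norm at most $1/(2K)$. So $|H-1|\le e^{1/2}-1<1$ there.

By Jacobi's formula for the minors of an inverse,
$$H(z)=p_{\mathcal I}(z)\det(z-J_{\mathcal I})/\det(z-\hat\Psi)$$
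for some polynomial $p_{\mathcal I}$. By Rouché's theorem, the numerator and the denominator have equally many zeros in $O$. Thus $O$ contains at least $\sum_{k\in\mathcal I}\dim J_k$ eigenvalues of $\hat\Psi$. This holds for every $\mathcal I$, so Hall's marriage theorem gives the assignment.

For the last statement use scalar blocks with $Y_k=C_k\beta^+$. Then $\sigma\|\Omega^{1/2}U_k(z-z_k)^{-1}Y_k\|=\operatorname{se}(z_k)/|z-z_k|$, so we may take $w_k=z_k$ and $\rho_k=\tau\operatorname{se}(z_k)$. ∎
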